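# COUPLED CANONICAL POLYADIC DECOMPOSITIONS WITH GAUSSIAN FACTORS: POLYNOMIAL-TIME COMPUTATION AND A MATCHING LOW-DEGREE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling is known to relax the conditions under which a canonical polyadic decomposition (CPD) is unique. We study how far it raises the rank at which the decomposition can be computed, for noiseless tensors with independent Gaussian factors. For $N$ tensors of size $d\times d\times d$ that share one factor matrix, we compute all $R\ge d$ terms, to any accuracy and in polynomial time, when $R$ is a polylogarithmic factor below $\min(N^{1/4}d^{3/2},d^2)$. Up to logarithms, $d^2$ coupled tensors therefore close the gap between the rank $d^{3/2}$ reached for one tensor and the rank at which uniqueness ends. For sizes $I_n\times J_n\times K$, with all dimensions at most $R$ and any fixed $m\ge2$, the algorithm works a polylogarithmic factor below $K^m$, the parameter count, and $R_m=K^{1/2}(\sum_n(I_nJ_n)^m)^{1/(2m)}$. Conversely, polynomial estimators of degree $D$ fail when $R$ exceeds $R_m+K^{m-1}$ by a factor polynomial in $D$. This converse concerns low-degree estimators, not all polynomial-time algorithms.

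**Key words.** coupled decompositions, canonical polyadic decomposition, overcomplete tensor, sum of squares, alternating least squares, low-degree polynomials

**AMS subject classifications.** 15A69, 60B20, 68Q17, 68W20

## 1. Introduction

Tensors $\mathcal X^{(n)}\in\mathbb R^{I_n\times J_n\times K}$ have a coupled decomposition with $R$ terms if

$$\mathcal X^{(n)}=\sum_{r=1}^R a_r^{(n)}\circ b_r^{(n)}\circ c_r,\qquad n=1,\dots,N. \tag{1.1}$$

The factor matrices are $A^{(n)}$, $B^{(n)}$ and the common factor $C$. Sørensen and De Lathauwer [11] showed that (1.1) can be unique even if no individual CPD is.

For large tensors, the main obstacle is computation. A generic $d\times d\times d$ tensor has a unique CPD up to a rank of order $d^2$ [2]. Known polynomial-time algorithms stop near $d^{3/2}$, even for random factors [9, 4], and there is evidence that they must [13]. We ask whether coupling removes this obstacle, and how many tensors it takes.

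We answer the question for Gaussian factors in terms of

$$R_m=K^{1/2}\Big(\sum_{n=1}^N(I_nJ_n)^m\Big)^{1/(2m)},\qquad m\ge2. \tag{1.2}$$

Let $m$ be fixed, let $m\le I_n,J_n\le R$ and $K\le R$, and let $\ll$ hide a power of $\log(NR)$. The results are as follows.

1. If $R\gg R_m+K^{m-1}$, polynomials of polylogarithmic degree in the data cannot estimate the columns of $C$.
2. If $R\ll\min(R_m,K^m)$, then $C$ can be approximated in polynomial time. Polynomials of logarithmic degree also succeed at estimating a column that is marked by a larger weight.
3. If moreover $R\ll K\min(I_n,J_n)$ for all $n$, the whole decomposition can be computed to any accuracy in polynomial time. Up to logarithms, this last condition is necessary for uniqueness.

Section 2 recalls earlier results, and section 3 collects norm bounds for Gaussian matrices. Section 4 proves the three results in the order above and derives the threshold. Section 5 concludes.

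**1.1. Notation.** The outer, Kronecker, Khatri–Rao and entrywise products are $\circ$, $\otimes$, $\odot$ and $*$. The identity matrix is $\mathbf I$, and $\|\cdot\|$ is the Euclidean or spectral norm. The largest norm of a row or column of $W$ is $\nu(W)$. We use Schur's inequalities $\|W*Z\|\le\|W\|\|Z\|$ and $\|W*Z\|\le\nu(W)\nu(Z)$.

The integer $m\ge2$ is fixed, and implied constants may depend on it. Put $\ell=\log(NR)$. Except in subsection 4.2, $NR$ is assumed large. An event holds *with high probability* (w.h.p.) if its failure probability decays faster than every power of $NR$.

We write $Y\prec y$ if $(\mathbb E|Y|^p)^{1/p}\le p^{O(1)}y$ for all $p\ge\ell$. This relation respects products, maxima of $(NR)^{O(1)}$ variables, and successive conditioning. It implies $|Y|\le\ell^{O(1)}y$ w.h.p.

Algorithms are given $R$, and we count real arithmetic operations. We disregard the exponentially small errors of eigenvalue and semidefinite programming routines, which are used only where approximate answers suffice.

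## 2. Uniqueness and computation of (coupled) CPD

**2.1. Uniqueness conditions.** Let $j=R-\operatorname{rank}C+2$. Let $G^{(j)}$ stack the Khatri–Rao products of the $j$th compound matrices of $A^{(n)}$ and $B^{(n)}$, over those $n$ with $\min(I_n,J_n)\ge j$.

**Theorem 2.1** ([11, Proposition 4.6 and Corollary 4.13]). *If $C$ has no zero column and $G^{(j)}$ has full column rank, then $C$ is unique. If also $\operatorname{rank}C=R$, then the coupled CPD is unique.*

For cubic tensors this requires $R\le2d-2$, whatever $N$ is. By [2], the CPD of a single generic cubic tensor with $d\ge3$ is unique for $R\le d^3/(3d-2)-d$. On the other hand, counting parameters with $C$ fixed shows that generic uniqueness of (1.1) requires

$$R(I_n+J_n-1)\le I_nJ_nK\quad\text{for all }n. \tag{2.1}$$

**2.2. Computation.** The algebraic algorithms in [12] start from the CPD of one of the tensors, or treat the tensors jointly when $C$ has full column rank. Table 1 lists the main polynomial-time results for one tensor. The recent preprint [14] exceeds the exponent $3/2$ at the price of superpolynomial time.

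**Table 1.** *Ranks reached in polynomial time for size $d\times d\times d$, omitting logarithmic factors.*

| Data | Rank | Source |
|---|---|---|
| One generic tensor | $(2-\varepsilon)d$ | [8] |
| One random symmetric tensor | $d^{3/2}$ | [9, 4] |
| $N$ coupled tensors with Gaussian factors | $\min(N^{1/4}d^{3/2},d^2)$ | Theorem 4.6 |

Failure of low-degree polynomials is a standard form of evidence for average-case hardness [10]. Wein [13] proved it above rank $d^{3/2}$ for one symmetric tensor with $\pm1$ components, one of which has a larger weight.

## 3. Norm bounds for Gaussian factor matrices

A *Gaussian block with $I$ rows* is an $I\times R$ matrix with independent $\mathcal N(0,1/I)$ entries, where $I\le R$. For such a block $A$ and a fixed unit vector $v$, it is standard that $\|A\|\prec\sqrt{R/I}$ and $\|Av\|\prec1$. The entries of $A^TA-\mathbf I$ are $\prec I^{-1/2}$. All dimensions in this section are $(NR)^{O(1)}$.

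Let $g^1,\dots,g^q$ be independent standard Gaussian vectors, with $q=O(1)$, and let

$$Y=\sum g^1_{\alpha_1}\cdots g^q_{\alpha_q}T_{\alpha_1\dots\alpha_q}$$

have matrix coefficients. A *flattening* is a matrix obtained from the coefficient array by attaching each $\alpha_t$ either to the row index or to the column index.

**Lemma 3.1** (iterated noncommutative Khintchine inequality [5, 1]). *If every flattening has norm at most $\sigma$, then $(\mathbb E\|Y\|^p)^{1/p}=O(p^{q/2}\sigma)$ for $p\ge\ell$.*

This follows by applying the Khintchine inequality for the Schatten $p$-norm to each $g^t$ in turn. For $p\ge\ell$, that norm is comparable to the spectral norm.

We also use standard *decoupling*. In an expression that is linear in $gg^T-\mathbf I$, this matrix may be replaced by $2hh'^T$, with independent standard Gaussian $h,h'$, without decreasing any moment of the norm. Indeed, Jensen's inequality replaces it by $gg^T-g'g'^T=hh'^T+h'h^T$, where $h,h'=(g\pm g')/\sqrt2$.

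**Lemma 3.2.** *Let $B_1,\dots,B_M$ be independent Gaussian blocks with $J$ rows. Let fixed $R\times R$ matrices satisfy $\|P_n\|,\|Q_n\|\le1$, $\|W_n\|\le\omega$ and $\nu(W_n)\le\nu$. Then*

$$\Big\|\frac1M\sum_nW_n*\big(P_n^T(B_n^TB_n-\mathbf I)Q_n\big)\Big\|\prec\frac{\nu}{\sqrt{MJ}}+\frac{\omega}{MJ}.$$

*Proof.* Decoupling gives $(MJ)^{-1}\sum_{n,j}\operatorname{diag}(P_n^Th_{nj})W_n\operatorname{diag}(Q_n^Th'_{nj})$. The matrices $P_n,Q_n$ multiply the flattenings by contractions, so we may take them to be $\mathbf I$. Apart from the prefactor, a flattening has norm at most $\sqrt{MJ}\,\nu$ if $h$ and $h'$ are on the same side. Otherwise it is block diagonal, with norm at most $\omega$. ∎

**Corollary 3.3.** (i) *Let $G_n,H_n$, $n\le M$, be the Gram matrices of independent Gaussian blocks with $I$ and $J$ rows, where $R\le MIJ$. For fixed contractions $P_n,Q_n,P_n',Q_n'$,*

$$\Big\|\frac1M\sum_n\Big[(P_n^TG_nQ_n)*(P_n'^TH_nQ_n')-(P_n^TQ_n)*(P_n'^TQ_n')\Big]\Big\|\prec\sqrt{\frac R{MIJ}}.$$

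(ii) *Let $W_j$ be the entrywise product of the Gram matrices of $j\le m$ independent Gaussian blocks with $K$ rows, where $R\le K^m$. Then $\|W_j\|\prec1+R/K^j$, $\nu(W_j)^2\prec1+R/K^j$, and $\|W_m-\mathbf I\|\prec K^{-1/2}+(R/K^m)^{1/2}$.*

*Proof.* For (i), remove $H_n$ by Lemma 3.2 with $W_n=P_n^TG_nQ_n$, for which $\omega\prec R/I$ and $\nu\prec\sqrt{R/I}$. Then remove $G_n$ in the same way, with $\omega=\nu=1$.

For (ii), positive semidefiniteness gives $\nu(W_j)^2\le\|W_j\|\max_r(W_j)_{rr}$. Start from the all-ones matrix $W_0$ and apply Lemma 3.2 inductively to $W_j-W_{j-1}*\mathbf I$. ∎

**Lemma 3.4.** *Let $A_1,\dots,A_M$ and $C$ be independent Gaussian blocks with $I$ and $K$ rows, respectively. Let $W_n$ be as in Lemma 3.2, with zero diagonal and entries at most $\mu$ in modulus. The matrix with block $M^{-1/2}(W_n)_{rs}\,a^{(n)}_sc_r^T$ in block row $(n,r)$ and block column $s$ has norm*

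$$\prec\ \frac\nu{\sqrt K}+\frac\nu{\sqrt{MI}}+\mu+\frac\omega{\sqrt{MIK}}.$$

*The same holds if $M=1$ and $A_1=C$.*

*Proof.* The rows are indexed by $(n,r,i)$, the columns by $(s,k)$, and the two Gaussian vectors by $(n,i,s)$ and $(k,r)$. Omit the prefactor $(MIK)^{-1/2}$. There are four flattenings.

- With both vectors on the row side, the columns are orthogonal and have norm at most $\sqrt{MI}\,\nu$.
- With both on the column side, the rows are orthogonal and have norm at most $\sqrt K\nu$.
- With only $A$ on the row side, the flattening is block diagonal in $(r,s)$, with norm at most $\sqrt{MIK}\mu$.
- With only $C$ on the row side, it is block diagonal with blocks $W_n$.

If $A_1=C$, the expression is centered because $r\ne s$, and we decouple first. ∎

## 4. New results for coupled CPD

**4.1. Definitions.** In the *Gaussian model*, all entries of all factor matrices in (1.1) are independent $\mathcal N(0,1)$ variables. In the model *with weight* $\lambda\in[1,2]$, the first term of (1.1) is multiplied by $\lambda$. As in [13], a weight $\lambda>1$ gives an estimator a definite column to aim at. Unless stated otherwise, $\lambda=1$.

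For $2\le2q\le K$, let $\phi_q(c)$ be the product of the first $2q$ entries of $c$. It has mean zero and variance one, and is unchanged by $c\mapsto-c$.

**4.2. A necessary condition for low-degree estimation.**

**Theorem 4.1.** *There is a constant $\kappa=\kappa(m)$ with the following property. In the Gaussian model with weight $\lambda\in[1,2]$, let $D\ge1$ and suppose that*

$$\zeta:=(2D)^\kappa\,\frac{R_m+K^{m-1}}R\le\frac12.$$

*Then every polynomial $f$ of degree at most $D$ in the entries of the tensors satisfies*

$$\big(\mathbb E f\phi_q(c_1)\big)^2\le2\zeta K^{-q}\,\mathbb Ef^2.$$

*If $\lambda=1$, then $\tau=R^{-1/2}\sum_r\phi_q(c_r)$ satisfies $(\mathbb Ef\tau)^2\le2\zeta RK^{-q}\,\mathbb Ef^2$.*

The proof, like that in [13], constructs a dual certificate and counts terms by parity. Here the certificate comes from inverting a power series. Auxiliary variables absorb the moments of $C$ of order below $2m$, which many tensors may reveal accurately.

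*Proof.* The second claim follows from the first by exchangeability. Write $X$ for the vector of all data and $\phi=\phi_q$. We construct a random variable $u$ such that $\mathbb Efu=\mathbb Ef\phi(c_1)$ whenever $\deg f\le D$, and $\mathbb Eu^2\le2\zeta K^{-q}$. The Cauchy–Schwarz inequality then finishes the proof.

*Step 1: a power series.* Consider one term $(a,b,c)$ of (1.1), with entries $y_{nijk}=a_i^{(n)}b_j^{(n)}c_k$. Let $H(c)$ list the normalized Hermite polynomials of even total degree between $2$ and $2m-2$. The entries of $\psi=(y,H)$, called *features*, are centered and orthonormal.

Take formal variables $\xi=(\theta,\Theta)$ indexed like $\psi$. Put $T_n=(\sum_k\theta_{nijk}c_k)_{ij}$ and

$$\Lambda=\sum_n\sum_{j<m}\frac{\operatorname{tr}\big((T_nT_n^T)^j\big)}{2j},\qquad w=\exp\big(\langle\theta,y\rangle-\Lambda+\langle\Theta,H\rangle\big).$$

Let $w_\lambda$ be $w$ with $c$ replaced by $\lambda c$, and define

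$$g(\xi)=\frac{\mathbb E\psi w}{\mathbb Ew},\qquad h(\xi)=\frac{\mathbb E\phi(c)w_\lambda}{\mathbb Ew_\lambda}.$$

The series $g$ equals $\xi$ plus higher-order terms. Hence $U(z)=h(g^{-1}(z))=\sum_\alpha U_\alpha z^\alpha$ is well defined, and $U(0)=0$.

*Step 2: the certificate.* For a monomial $z^\alpha=z_{e_1}\cdots z_{e_s}$ with $s\le D<R$, let $u_\alpha$ be the average of $\prod_t\psi_{e_t}(\text{term }r_t)$ over distinct $r_1,\dots,r_s\in\{2,\dots,R\}$. The $u_\alpha$ are orthogonal, and

$$\mathbb Eu_\alpha^2\le\binom{R-1}s^{-1}\le(2s/R)^s. \tag{4.1}$$

Set $u=\sum_{|\alpha|\le D}U_\alpha u_\alpha$.

The polynomial $\Lambda$ is even in $c$, of degree at most $2m-2$. So there is a polynomial map $\Theta(\theta)$, vanishing at $0$, for which $\Lambda-\langle\Theta(\theta),H\rangle$ does not depend on $c$. At $\xi=(\theta,\Theta(\theta))$, the weights $w$ and $w_\lambda$ are therefore nonrandom multiples of $e^{\langle\theta,y\rangle}$ and $e^{\lambda\langle\theta,y\rangle}$. Independence of the $R$ terms gives

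$$\frac{\mathbb Eue^{\langle\theta,X\rangle}}{\mathbb Ee^{\langle\theta,X\rangle}}=\sum_{|\alpha|\le D}U_\alpha g(\xi)^\alpha,\qquad\frac{\mathbb E\phi(c_1)e^{\langle\theta,X\rangle}}{\mathbb Ee^{\langle\theta,X\rangle}}=h(\xi).$$

These series agree through degree $D$ in $\theta$. This proves $\mathbb Efu=\mathbb Ef\phi(c_1)$.

*Step 3: the monomials of $U$.* Changing the sign of one Gaussian coordinate multiplies each feature by $\pm1$, and $g$ and $g^{-1}$ commute with these changes. Thus, if $U_\alpha\ne0$, each of the indices $k=1,\dots,2q$ occurs an odd number of times in $z^\alpha$. Every other index $k$, $(n,i)$ or $(n,j)$ occurs an even number of times. Here a Hermite feature counts as a multiset of indices $k$.

Let $\theta_n$ and $z_n$ denote the variables belonging to the entries of tensor $n$. We claim that the degree of $z^\alpha$ in $z_n$ is either $0$ or at least $2m$. Since

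$$\log\mathbb E_{a,b}\,e^{a^TT_nb}=\sum_{j\ge1}\frac{\operatorname{tr}\big((T_nT_n^T)^j\big)}{2j},$$

the series $h$, and all components of $g$ not belonging to tensor $n$, are independent of $\theta_n$ modulo the ideal $(\theta_n)^{2m}$. The remaining components of $g$ are odd in $\theta_n$, so they vanish at $\theta_n=0$.

For $U_0=U|_{z_n=0}$, it follows that $U_0(g)\equiv h=U(g)$ modulo $(\theta_n)^{2m}$. The $\theta_n$-components of $g^{-1}$ are odd in $z_n$. Substituting $g^{-1}$ therefore gives $U-U_0\in(z_n)^{2m}$, as claimed.

Now count the monomials of $U$ with $s_1$ variables of type $y$ and $s_2$ of type $H$, where $s_1+s_2=s$. There are $(2s)^{O(s)}$ patterns of equalities among their indices, including the positions of $1,\dots,2q$. For each pattern, the other indices $k$ can be chosen in at most $K^{s_1/2+(m-1)s_2-q}$ ways. A tensor that occurs $t\ge2m$ times can be chosen, together with its indices $i,j$, in at most

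$$\sum_n(I_nJ_n)^{t/2}\le(R_m/\sqrt K)^t$$

ways. The number of monomials is thus at most

$$(2s)^{O(s)}K^{-q}R_m^{s_1}K^{(m-1)s_2}. \tag{4.2}$$

*Step 4: the coefficients of $U$.* Fix $\alpha$ of degree $s$. Its features involve $O(s)$ Gaussian coordinates. Let $\mathcal V$ be the set of all features involving only these coordinates, so that $|\mathcal V|\le(2s)^{O(1)}$. If $\xi$ is supported on $\mathcal V$, then so is $g(\xi)$, because any other feature has a centered factor independent of $w$. We may therefore compute $U_\alpha$ using only the variables in $\mathcal V$.

Let $\xi$ be complex with $\|\xi\|_\infty\le\rho$. The part of degree $j$ of the exponent of $w$ or $w_\lambda$ is at most $(\rho Y)^j$ in modulus. Here $Y$ is a fixed power of $2s(1+Y_0)$, and $Y_0$ is the largest modulus of the Gaussian coordinates involved. In particular, $(\mathbb EY^{2s})^{1/(2s)}\le(2s)^{O(1)}$. If $\mathbb E\chi^2=1$, the part of degree $t\le s$ of $\mathbb E\chi w$ or $\mathbb E\chi w_\lambda$ is thus at most $e^{2m}(\rho(2s)^{O(1)})^t$.

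Truncate the numerators and denominators of $g$ and $h$ at degree $s$. This leaves $U_\alpha$ unchanged. For some $\rho=(2s)^{-O(1)}\le1$, the resulting functions are holomorphic and bounded by $1$ on $\|\xi\|_\infty\le\rho$. Schwarz's lemma gives $\|g(\xi)-\xi\|_\infty\le2\|\xi\|_\infty^2/\rho^2$.

By Cauchy's estimate, $g(\xi)-\xi$ is then $\frac14$-Lipschitz on $\|\xi\|_\infty\le\rho^2/32$. The contraction principle gives a holomorphic inverse of $g$ on $\|z\|_\infty<\rho^2/64$. Applying Cauchy's estimate to $h(g^{-1})$ yields $|U_\alpha|\le(2s)^{O(s)}$.

Together with (4.1) and (4.2), this gives $\mathbb Eu^2\le K^{-q}\sum_{s=1}^D\zeta^s\le2\zeta K^{-q}$. ∎

A computed decomposition determines $R^{-1/2}\sum_r\phi_q(\sqrt Kc_r/\|c_r\|)$. For fixed $q$ and $K\to\infty$, this differs from $\tau$ by $o(1)$ in mean square. With $K^q\ge R$, Theorem 4.1 thus also bears on the model without weights.

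**4.3. Computation of the common factor matrix.** In this subsection we assume

$$m\le I_n,J_n\le R,\qquad K\le R,\qquad R\,\ell^\kappa\le\min(R_m,K^m). \tag{4.3}$$

A quantity is *negligible* if it is at most $\ell^{-b}$ w.h.p., where $b$ can be made as large as we wish by increasing $\kappa$. For instance, $1/K$ is negligible.

Sort the tensors into classes according to $(\lfloor\log_2I_n\rfloor,\lfloor\log_2J_n\rfloor)$. Let $\mathcal N$ be the class that contributes most to (1.2), and put $M=|\mathcal N|$. In every tensor of this class, choose $m$ disjoint sets of $I$ first-mode indices and $m$ disjoint sets of $J$ second-mode indices, with $I,J$ as large as possible. There are $O(\ell^2)$ classes, so

$$\delta:=\frac R{M^{1/(2m)}\sqrt{IJK}}=O(\ell R/R_m) \tag{4.4}$$

is negligible.

Put $\bar c_r=c_r/\sqrt K$, with the weight absorbed in $\bar c_1$. Let $x_{ij}^{(n)}=K^{-1/2}\mathcal X^{(n)}(i,j,:)$, and define

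$$S=\frac1{M(IJ)^m}\sum_{n\in\mathcal N}\ \sum_{i_1,j_1,\dots,i_m,j_m}\Big(\bigotimes_{t=1}^mx^{(n)}_{i_tj_t}\Big)\Big(\bigotimes_{t=1}^mx^{(n)}_{i_{t+1}j_t}\Big)^T.$$

Here $i_t,j_t$ run over the $t$th sets, and $i_{m+1}=i_1$. For $m=2$, the two factors are the two products in a $2\times2$ minor, as in [3] and in $G^{(2)}$. A tensor contributes one term for each closed cycle of fibers, which explains the power $(I_nJ_n)^m$ in (1.2).

**Proposition 4.2.** *If $I,J,K\le R$ and $\delta\le1$, then $\big\|S-\sum_r\bar c_r^{\otimes m}(\bar c_r^{\otimes m})^T\big\|\prec\delta$.*

*Proof.* Let $G_t,H_t$ be the Gram matrices of the $t$th normalized blocks of $A^{(n)},B^{(n)}$. Then

$$S=\frac1M\sum_n\sum_{r_1,s_1,\dots,r_m,s_m}\ \prod_t(H_t)_{r_ts_t}(G_{t+1})_{s_tr_{t+1}}\Big(\bigotimes_t\bar c_{r_t}\Big)\Big(\bigotimes_t\bar c_{s_t}\Big)^T.$$

Regard $r_1,s_1,\dots,r_m,s_m$ as a cycle. Its vertices lie alternately on the row side and the column side, and its edges have alternately size $J$ and size $I$. Write each Gram matrix as $\mathbf I$ plus its centered part, and expand. The term without centered edges is $\sum_r\bar c_r^{\otimes m}(\bar c_r^{\otimes m})^T$.

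Fix any other term, condition on $C$, and decouple. The centered edges cut the cycle into *arcs*, on each of which all indices coincide. Each end of an arc carries one Gaussian vector. The coefficient array is the tensor product of

- $M^{-1}\sum_ne_n\otimes\dots\otimes e_n$;
- $I^{-1}\sum_ie_i\otimes e_i$ for each centered edge of size $I$, and likewise for $J$;
- $\sum_r\bar c_r\otimes\dots\otimes\bar c_r\otimes e_r\otimes e_r$ for each arc.

A flattening assigns a side to each end. Call an arc or a centered edge *split* if its two ends are on different sides. Call an arc *aligned* if it is a single vertex and both ends are on the side of that vertex.

Every Khatri–Rao power of $[\bar c_1,\dots,\bar c_R]$ has norm $\prec\sqrt{R/K}$. Hence, in the sense of $\prec$, the flattening has norm at most the product of the following factors:

- $M^{-1/2}$ if nothing is split, and $M^{-1}$ otherwise;
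- $I^{-1/2}$ for a centered edge of size $I$, and another $I^{-1/2}$ if it is split (likewise for $J$);
- $1$ for a split arc, $\sqrt R$ for an aligned arc, and $\sqrt{R/K}$ for any other arc.

Share the first factor of each edge equally between the two arc ends that it joins. Put $x=R/\sqrt{IJK}$. Then

$$x^jM^{-1/2}\le\delta\qquad(1\le j\le m). \tag{4.5}$$

An arc with an even number of vertices lies between edges of the same size, say $I$. Its factor is at most $\sqrt{R/(KI)}\le x$, and it is $I^{-1/2}$ if the arc is split. An odd arc lies between an edge of size $I$ and one of size $J$. Its factor is $x^{1/2}K^{1/4}$ if it is aligned, and at most $x^{1/2}K^{-1/4}$ otherwise.

Suppose there are $2h$ odd arcs, of which $h+g$ are aligned. Together they contribute at most $x^hK^{g/2}$. The sum of $h$ and the number of even arcs lies between $1$ and $m$. If $g\le0$, then (4.5) bounds the product by $\delta$.

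Now let $g\ge1$. All centered edges in a gap between consecutive odd arcs have the same size, and the gaps alternate between sizes $I$ and $J$. The gaps of size $I$ form a perfect matching of the odd arcs, so at least $g$ of them join two aligned arcs. The same holds for $J$.

Two such arcs are separated by an even number of vertices, so they lie on opposite sides. Their gap therefore contains a split edge or a split even arc. These splits supply a total factor $(IJ)^{-g/2}$. Since $K\le R$, we have $\sqrt{K/(IJ)}\le x$. If $e$ is the number of unsplit even arcs, the product is at most

$$(x^{h+e}M^{-1/2})(x^gM^{-1/2})\le\delta^2.$$

Lemma 3.1 completes the proof. ∎

We next extract the components from a matrix known only in spectral norm. The rounding method is that of Ma, Shi and Steurer [9]; see also [6] for the passage to higher moments. We prove the version that we need.

**Lemma 4.3.** *Let $W$ have columns $w_r=d_{r1}\otimes\dots\otimes d_{rm}$, where the $d_{rt}$ are unit vectors of dimension at most $R$. Let $T$ be symmetric and let $\varepsilon$ be below a constant depending on $m$. Assume that*

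(a) $\|W^TW-\mathbf I\|\le\varepsilon$ *and* $\|T-WW^T\|\le\varepsilon$;

(b) *for each $t$, the matrix with zero diagonal blocks and off-diagonal blocks $\big(\prod_{t'\ne t}d_{rt'}^Td_{st'}\big)d_{st}d_{rt}^T$ has norm at most $\varepsilon$.*

*Then, given $T$ and $\varepsilon$, a randomized algorithm finds all $w_r$, up to order, sign and error $O(\sqrt\varepsilon)$, w.h.p. in time $(NR)^{O(1)}$.*

*Proof.* Take vector variables $u_1,\dots,u_m$, and put $z=\bigotimes_tu_t$ and $x_r=w_r^Tz$. We consider linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $6m$ that are nonnegative on squares, vanish on multiples of $\|u_t\|^2-1$, and satisfy $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}z^TTz\ge1-\varepsilon$. Evaluation at any component is an example.

To *impose* $g\ge0$ means to require $\tilde{\mathbb E}gf^2\ge0$ for all $f$ of admissible degree. Finding such a functional is a semidefinite program. We write $f\preceq g$ if $g-f$ is a sum of squares modulo the equations $\|u_t\|^2=1$.

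*A basic inequality.* By (a), $1-2\varepsilon\le\tilde{\mathbb E}\sum_rx_r^2\le1+\varepsilon$. Fix $t$, and put $\alpha_{rt}=(d_{rt}^Tu_t)^2$ and

$$y=\sum_rx_r(d_{rt}^Tu_t)\bigotimes_{t'\ne t}d_{rt'}.$$

The inner product of $y$ with $\bigotimes_{t'\ne t}u_{t'}$ is $\sum_rx_r^2$. Using (b), we get

$$2\sum_rx_r^2-1\preceq\|y\|^2\preceq\sum_rx_r^2\alpha_{rt}+\varepsilon\sum_rx_r^2.$$

Thus $\tilde{\mathbb E}\sum_rx_r^2(1-\alpha_{rt})\le3\varepsilon$. Since $x_r^2=\prod_t\alpha_{rt}$, telescoping gives $0\preceq1-x_r^2\preceq\sum_t(1-\alpha_{rt})$. Therefore

$$\sum_r\tilde{\mathbb E}(x_r^2-x_r^4)\le3m\varepsilon, \tag{4.6}$$

and every summand is nonnegative.

*Refinement.* Given a unit vector $v$, impose $(v^Tz)^2\ge0.95$. This is feasible if $(v^Tw_r)^2\ge0.95$ for some $r$.

Conversely, suppose it is feasible. By (a) and (4.6),

$$\tilde{\mathbb E}\Big\|zz^T-\sum_rx_r^2w_rw_r^T\Big\|_F^2=O(\varepsilon).$$

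Hence $0.95\le(1+\varepsilon)\max_r(v^Tw_r)^2+O(\sqrt\varepsilon)$, and some $r$ has $(v^Tw_r)^2\ge0.91$. For this $r$ we have $(v^Tz)^2-0.3\preceq x_r^2$, so

$$0.65\,\tilde{\mathbb E}(1-x_r^2)\le\tilde{\mathbb E}x_r^2(1-x_r^2)=O(\varepsilon).$$

The top eigenvector of $\tilde{\mathbb E}zz^T$ is then within $O(\sqrt\varepsilon)$ of $\pm w_r$.

*Search.* Suppose that $R'\ge1$ components are still missing. Impose $(\hat w^Tz)^2\le1/2$ for every refined vector $\hat w$ found so far, and require $\|\tilde{\mathbb E}zz^T\|\le2/R'$. The uniform distribution on the missing components is feasible.

A component already found has $\tilde{\mathbb E}x_r^4\le\frac23\tilde{\mathbb E}x_r^2$. By (4.6), the sum of $\tilde{\mathbb E}x_r^4$ over the missing components is therefore $1-O(\varepsilon)$. By (4.6) again, some missing $r$ satisfies

$$\mu:=\tilde{\mathbb E}x_r^4\ge\frac1{2R'},\qquad\tilde{\mathbb E}x_r^2\le(1+12m\varepsilon)\mu.$$

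The positive semidefinite matrix $\tilde{\mathbb E}x_r^2zz^T$ has trace $\tilde{\mathbb E}x_r^2$, so it is within $O(\sqrt\varepsilon)\mu$ of $\mu w_rw_r^T$.

For a standard Gaussian matrix $\Gamma$, put $Z(\Gamma)=\tilde{\mathbb E}(z^T\Gamma z)zz^T$. By Cauchy–Schwarz, $\|\tilde{\mathbb E}z^{\otimes3}z^T\|\le\|\tilde{\mathbb E}zz^T\|$. Lemma 3.1 then gives $\mathbb E\|Z(\Gamma)\|=O(\sqrt\ell/R')$.

Let $\sigma$ be a large constant times $\sqrt\ell$. With probability at least $1/2$, the top eigenvector $v$ of $Z(\Gamma+\sigma w_rw_r^T)$ has $(v^Tw_r)^2\ge0.95$. The density of the shifted Gaussian law with respect to the original one has second moment $e^{\sigma^2}$. So the same event for $Z(\Gamma)$ has probability at least $e^{-\sigma^2}/4=(NR)^{-O(1)}$.

Polynomially many trials, each followed by refinement, thus find a new component w.h.p. It is recognized by its small inner products with the earlier ones. ∎

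**Theorem 4.4.** *For every $b>0$ there is $\kappa=\kappa(m,b)$ with the following property. In the Gaussian model, under (4.3), a randomized algorithm finds all vectors $c_r/\|c_r\|$, up to order, sign and error $\ell^{-b}$, w.h.p. in time $(NR)^{O(1)}$.*

*Proof.* Choose $m$ disjoint sets of $K_0=\lfloor K/m\rfloor$ rows of $C$. Let $d_{rt}$ be the normalized restriction of $c_r$ to the $t$th set. Restrict the $t$th Kronecker factor of the rows and columns of $S$ to this set, multiply by $(K/K_0)^m$, and call the symmetric part $T$.

Proposition 4.2 and Corollary 3.3(ii) give condition (a) with negligible $\varepsilon$. For (b), apply the last assertion of Lemma 3.4 to the $t$th block. Take as weight matrix the off-diagonal part of the entrywise product of the other $m-1$ Gram matrices. It has $\mu\prec K^{-1/2}$ and $\omega,\nu^2\prec1+R/K^{m-1}$, so the bound is negligible. Normalizing the columns changes it by a bounded factor w.h.p.

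Lemma 4.3 and a rank-1 approximation now give all $\pm d_{r1}$ with negligible error. Repeat this for $O(1)$ choices of the first set that cover all rows and have $\lfloor K_0/2\rfloor$ rows in common. On the common rows, the columns are pairwise almost orthogonal, so the orders and signs can be matched. All restrictions have norm $\sqrt{K_0}$ up to a negligible relative error, so the pieces can be joined. ∎

The next result shows that the estimators in Theorem 4.1 do succeed on this side of the threshold.

**Proposition 4.5.** *Let $\lambda=2$, and assume (4.3) with $\kappa$ sufficiently large. There is a polynomial $f$ of degree $O(\ell)$ with $\mathbb E(f-\phi_1(c_1))^2\le1/\ell$.*

*Proof.* Define $T$ as above, with rows $1,2$ in the first set. Up to a negligible error, $T=WW^T+(4^m-1)w_1w_1^T$. So $4^{-m}T$ has one eigenvalue near $1$, with eigenvector near $w_1$, and all others are at most $1/2$ in modulus.

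For a suitable $j=O(\ell)$, the matrix $Y=(4^{-m}T)^j$ is thus within $1/\ell$ of $w_1w_1^T$ in trace norm, w.h.p. The moment bounds in Proposition 4.2 and Corollary 3.3(ii), with $p=4j$, give $\mathbb E\|Y\|^4=O(1)$. This controls the exceptional event.

The partial trace $Y'$ over the last $m-1$ factors therefore satisfies $\mathbb E\|Y'-d_{11}d_{11}^T\|_F^2=O(\ell^{-2})$. By symmetry, all off-diagonal entries have the same mean squared error. Take $f=K_0Y'_{12}$, and note that $K_0(d_{11}d_{11}^T)_{12}-\phi_1(c_1)$ has second moment $O(1/K_0)$. ∎

**4.4. Computation of the overall coupled CPD.**

**Theorem 4.6.** *There is $\kappa=\kappa(m)$ with the following property. In the Gaussian model, let $I_n,J_n,K\le R$ and*

$$R\,\ell^\kappa\le\min\Big(R_m,\ K^m,\ K\min_n\min(I_n,J_n)\Big). \tag{4.7}$$

*Then, w.h.p., a randomized algorithm computes all $R$ coupled rank-1 terms of (1.1), up to their order and to any prescribed error $\epsilon\in(0,1/2)$, in time $(NR)^{O(1)}\log(1/\epsilon)$.*

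*Proof.* Condition (4.7) implies $I_n,J_n\ge\ell^\kappa$. Divide the rows of every factor matrix into $O(\ell)$ groups of equal size, possibly leaving some rows over. Use the same sizes for all $n\in\mathcal N$. After known rescalings, the groups are independent Gaussian blocks.

The ratios $R/(I_nK)$ and $R/(J_nK)$ are negligible, and so is $R/(MIJ)\le\delta^2$. They remain negligible when group sizes are substituted. Hence Corollary 3.3(i) holds with a negligible error $\gamma$ in every use below.

*Step 1: starting values.* Apply Theorem 4.4 to the subtensors formed by the first groups. After reordering the terms and changing signs, we have estimates $\hat c_r$, with negligible error, of the columns of the first block $C_1$.

Let $A_2,B_2$ be the second blocks of one tensor. Contracting its subtensor on $A_2,B_2,C_1$ with $\hat c_r$ gives $\sum_s\beta_sa_sb_s^T$, where $\beta=C_1^T\hat c_r$ is independent of $A_2,B_2$. The numbers $\beta_r-1$ and $\beta_s$, $s\ne r$, are negligible. If the blocks have $I',J'$ rows, Lemma 3.1 gives

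$$\Big\|\sum_{s\ne r}\beta_sa_sb_s^T\Big\|\prec\max_{s\ne r}|\beta_s|+\frac{\|\beta\|}{\sqrt{\min(I',J')}}.$$

This is negligible because $\|\beta\|\le\|C_1\|$. The leading singular vectors therefore approximate $\pm(a_r,b_r)$.

We now know, with negligible error, the columns of $F=A_2\odot C_1$ up to signs. We also know those of the matrix $F$ that stacks $M^{-1/2}A_2\odot B_2$ over $n\in\mathcal N$. In both cases $\|F^TF-\mathbf I\|\le\gamma$.

Fix a small constant $\eta$. By convex programming, find $\hat F$ with $\|\hat F\|\le1+\eta$ whose columns are within $\eta$ of the estimates. The data contain the unfoldings $B^{(n)}F^T$ and $CF^T$, respectively. Multiplying by $\hat F$ gives estimates $B^{(n)}Q_B^{(n)}$ and $CQ_C$ of the entire factor matrices. Up to column signs, each $Q=F^T\hat F$ satisfies

$$\|Q\|\le1+O(\eta),\qquad Q_{rr}\ge1-O(\eta). \tag{4.8}$$

*Step 2: alternating least squares.* Update all $A^{(n)}$, then all $B^{(n)}$, then $C$ by least squares, using only the class $\mathcal N$ for $C$. Each update uses the fibers indexed by previously unused groups of the other two modes. Such resampling is familiar from matrix completion [7].

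Every estimate then equals the true factor times an $R\times R$ matrix that is independent of the unused groups. Indeed, let the other two factors have multipliers $Q,Q'$, and let their new blocks have Gram matrices $G,H$. The new multiplier is

$$Q_{\rm new}=\big[(GQ)*(HQ')\big]\big[(Q^TGQ)*(Q'^THQ')\big]^{-1}. \tag{4.9}$$

For the update of $C$, both brackets are averaged over $\mathcal N$. The iteration commutes with the scaling indeterminacy of (1.1), so the signs in (4.8) may be ignored.

Condition (4.8) implies $\nu(Q-\mathbf I)^2=O(\eta)$, and it also holds for $Q^TQ$. By Schur's inequality, the entrywise product of two matrices satisfying (4.8) is $\mathbf I+O(\eta)$ in spectral norm. By Corollary 3.3(i), so are both brackets in (4.9). After one sweep, all multipliers are therefore $\mathbf I+O(\eta)$.

Next let $Q=\mathbf I+\Delta$ and $Q'=\mathbf I+\Delta'$, where $\|\Delta\|,\|\Delta'\|\le e=O(\eta)$. The second bracket minus the first is

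$$(\Delta^TGQ)*(Q'^THQ')+(GQ)*(\Delta'^THQ').$$

By Corollary 3.3(i), this equals $(\Delta+\Delta')*\mathbf I+O(e^2+\gamma e)$, with averages where appropriate. Hence

$$\|Q_{\rm new}-\mathbf I\|=O\big(\max\|(\Delta+\Delta')*\mathbf I\|+e^2+\gamma e\big), \tag{4.10}$$

where the maximum is over the tensors involved.

Before each sweep, use the scaling indeterminacy to give $Q_B^{(n)}$ and $Q_C$ unit diagonals. This is done in the analysis only. Let $e$ be their largest distance from $\mathbf I$. Three successive uses of (4.10) show that all new errors are $O(e^2+\gamma e)$. So $e$ is at least halved in each sweep, and the accumulated scalings and their inverses stay bounded. For any constant $b$, the error falls below $(NR)^{-b}$ after $O(b\ell)$ sweeps.

*Step 3: arbitrary accuracy.* We first bound the derivative of the map $\Phi$ from factors to data. Normalize the factors as Gaussian blocks, and consider directions with $\dot b_r^{(n)}\perp b_r^{(n)}$ and $\dot c_r\perp c_r$. Start with the class $\mathcal N$, truncated to a common size $I\times J\times K$. The squared norm of the derivative is

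$$\sum_n\Big\|\sum_r\big(\dot a_r\circ b_r\circ c_r+a_r\circ\dot b_r\circ c_r+a_r\circ b_r\circ\dot c_r\big)\Big\|_F^2.$$

By Corollary 3.3(i), the three squared terms add up, with negligible relative error, to

$$E=\sum_n\big(\|\dot A^{(n)}\|_F^2+\|\dot B^{(n)}\|_F^2\big)+M\|\dot C\|_F^2.$$

In the mixed terms, the contributions with $r=s$ vanish by orthogonality. The term in $\dot A,\dot C$ is $2\sum_n\sum_{r\ne s}(b_r^Tb_s)\,\dot a_r^Ta_sc_r^T\dot c_s$. Lemma 3.4 applies with $\mu\prec J^{-1/2}$, $\nu\prec\sqrt{R/J}$ and $\omega\prec R/J$, and bounds this term by a negligible multiple of $E$. The term in $\dot B,\dot C$ is symmetric. The term in $\dot A,\dot B$ is bounded in the same way for each $n$, with $M=1$ and the off-diagonal part of $C^TC$ as weight matrix. The squared norm is thus at least $E/2$.

For the full family, this bounds $\dot C$ in terms of the derivative. (After truncation, a multiple of $b_r$ in $\dot b_r$ can be moved to $\dot a_r$, which does not affect $\dot C$.) The same estimate for each single tensor, with $\dot C=0$, then bounds $\dot A^{(n)}$ and $\dot B^{(n)}$. On the stated directions, the smallest singular value of the derivative is therefore at least $(NR)^{-O(1)}$.

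Let $\hat z$ be the output of Step 2. Restrict $\Phi$ to the affine space through $\hat z$ defined by the above orthogonality relations at $\hat z$. This space contains a rescaling $z_*$ of the true factors, with $\|z_*-\hat z\|\le(NR)^{O(1)-b}$. The second derivatives of $\Phi$ near $\hat z$ are polynomially bounded.

For large $b$, the restricted derivative $\Phi'(\hat z)$ consequently has a pseudo-inverse of norm $(NR)^{O(1)}$. The iteration $z\leftarrow z-\Phi'(\hat z)^\dagger(\Phi(z)-X)$, started at $\hat z$, then multiplies $\|z-z_*\|$ by at most $(NR)^{O(1)-b}\le1/2$ in every step. ∎

**4.5. The threshold.** The sufficient and the necessary conditions have the same exponents.

**Corollary 4.7.** *In the Gaussian model, let $I_n=J_n=d\to\infty$, $K=\lceil d^\alpha\rceil$, $N=\lceil d^\beta\rceil$ and $R=\lceil d^\rho\rceil$, where $\alpha>0$, $\beta\ge0$ and $\max(1,\alpha)<\rho<1+\alpha$. Put*

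$$\rho_*=\max_{m\ge2}\ \min\Big(m\alpha,\ 1+\frac\alpha2+\frac\beta{2m}\Big).$$

(i) *If $\rho<\rho_*$, the coupled decomposition can be computed w.h.p. in polynomial time. For $\lambda=2$, a polynomial of degree $O(\log d)$ estimates $\phi_1(c_1)$ with mean squared error $o(1)$.*

(ii) *If $\rho>\rho_*$, there is $\varepsilon>0$ such that all polynomials of degree at most $d^\varepsilon$ have correlation $o(1)$ with $\phi_1(c_1)$ for $\lambda=2$, and with $\tau$ for $\lambda=1$ and $q=\lceil\rho/\alpha\rceil$.*

*Proof.* For (i), use Theorem 4.6 and Proposition 4.5 with a maximizing $m$. For (ii), take $m=\lceil\rho/\alpha\rceil\ge2$. Then $(m-1)\alpha<\rho$. Since $m\alpha\ge\rho>\rho_*$, we also have $1+\alpha/2+\beta/(2m)<\rho$. So $\zeta\to0$ in Theorem 4.1 if $\varepsilon$ is small. ∎

As a first example, take cubic tensors. For $0\le\beta\le2$, the critical rank is $N^{1/4}d^{3/2}$. By subsection 2.1, the decomposition is unique for all $\rho<2$, including the range in (ii). Rank $d^{7/4}$ is reached with about $d$ tensors, and the bound (2.1) is reached, up to logarithms, with $d^2$ tensors.

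As a second example, take $K=d^{3/4}$. The critical exponent is $11/8+\beta/4$ for $\beta\le1/2$, stays at $3/2$ for $1/2\le\beta\le3/4$, and is $11/8+\beta/6$ for $3/4\le\beta\le9/4$. On the plateau, $K^2$ limits what the fourth moments of $C$ can give, and there are not yet enough tensors to use the sixth.

Finally, for $K=R$ the inequality $R\le R_2$ reads $R^2\le\sum_nI_n^2J_n^2$. Up to a constant, this says that the matrix $G^{(2)}$ of Theorem 2.1 has at least as many rows as columns. That count and the single-tensor bound $d^{3/2}$ are thus two cases of (1.2).

## 5. Conclusion

For noiseless tensors with Gaussian factors, coupling raises the rank at which the CPD can be computed in polynomial time. In the formats of Corollary 4.7, polynomially many tensors raise it to any exponent allowed by the parameter count. The gain is governed by the sums $\sum_n(I_nJ_n)^m$, and its exponent is optimal among low-degree estimators. We have not optimized the logarithmic factors or the running time, and we do not know whether the same gain is available for generic factors that are not random.
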